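# Tail Estimation for an Anisotropic Gaussian Random Field: Optimal Rates and the Arithmetic of the Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian random field is observed without noise at the $n=m^d$ points of a grid in the unit cube, $d\ge2$. Its spectral density decays with $d$ distinct exponents along $d$ orthogonal axes. The exponents, scales and axes are unknown and range over a compact set. The tail has a known, smooth, symmetric profile and satisfies a second-order condition. We construct estimators and uniformly valid confidence intervals, and show that the best possible accuracy depends on how well lattice directions approximate the axes. All exponents can be estimated at rate $n^{-1/2}$ if and only if an explicit Diophantine condition holds. A grid aligned with the axes is a worst case, with a polynomially slower rate for the fractal index. In the plane, under a nondegeneracy condition that the Gaussian profile satisfies, we find the optimal rate for the fractal index at every orientation. It is an explicit function of two consecutive continued fraction denominators of the slope of the axes.

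*Keywords:* continued fractions, fixed-domain asymptotics, fractal dimension, Gaussian random fields, operator scaling, optimal rates

## 1. Introduction

Let $Z$ be a centered stationary Gaussian random field on $\mathbb R^d$ with covariance function
$$K(x)=\int_{\mathbb R^d}e^{i\lambda\cdot x}f(\lambda)\,d\lambda .$$
Wu, Lim and Xiao (2013) asked how the tail of $f$ can be estimated from the values $Z(J/m)$, $J\in\{1,\dots,m\}^d$. They treated the isotropic tail $f(\lambda)\sim c|\lambda|^{-\theta}$. Their method relies on the convergence of the rescaled spectral density of the gridded data.

We study the same question when the field has different smoothness indices $H_1>\dots>H_d$ along unknown orthogonal axes $u_1,\dots,u_d$. The scaling of the field now differs from that of the grid. Viewed at the scale of the field, the grid becomes a lattice whose shape keeps changing with $m$. We show that this shape determines how much the data reveal about the tail.

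Under the smoothness and second-order conditions of Section 2, and with $n=m^d$, we prove the following.

* The rate $n^{-1/2}$ is attainable for all the indices if and only if the rescaled lattices do not degenerate as $m\to\infty$.
* The slowest optimal rate for $H_d$ over all orientations is $m^{-\frac12\sum_i H_d/H_i}$. It occurs when the grid is aligned with the axes.
* For $d=2$, under a further nondegeneracy condition, the optimal rate for $H_2$ is $N_m^{-1/2}$, where
$$N_m=m^2\left[\Big(\frac{q_j}{X}\Big)^{1+1/\gamma}+\min\Big\{1,\frac{X^{\gamma+1}}{q_j^{\gamma}\,q_{j+1}}\Big\}^{4}\right],\qquad q_j\le X<q_{j+1}. \tag{1}$$
Here $\gamma=H_1/H_2$, $X=m^{(\gamma-1)/(\gamma+1)}$, and the $q_j$ are the continued fraction denominators of the slope of $u_1$.

One procedure attains all these rates without knowing the axes. The lower bounds apply to every uniformly valid confidence interval, at each interior parameter value.

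Section 2 describes the model, and Section 3 gives the procedure and the theorems. Examples and a discussion follow in Sections 4 and 5. The proofs are in the Appendices.

### 1.1. Anisotropic tails and the fractal index

Put $Q=\sum_i1/H_i$. The densities considered here satisfy
$$f(\lambda)\asymp\Big(\sum_i|\lambda\cdot u_i|^{H_i}\Big)^{-(2+Q)}\qquad\text{as }|\lambda|\to\infty .$$
This is the tail behavior of the operator scaling fields of Biermé, Meerschaert and Scheffler (2007) and of the space-time models of Xue and Xiao (2011). If $H_d<1$, the graph of $Z$ has fractal dimension $d+1-H_d$ [Xue and Xiao (2011), Theorem 5.1]. Estimating $H_d$ is then the same as estimating the fractal index $2H_d$ or the fractal dimension.

For surfaces, two indices are what one should expect. Davies and Hall (1999) showed that the transects of a stationary surface share one fractal index in all directions, with at most one exception. In our model the exceptional direction is $u_1$.

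### 1.2. Related works

Kent and Wood (1997) and Chan and Wood (2000) estimated a single index from higher-order increments, and we use the same statistics. Simas and Wallin (2026) proved local asymptotic normality for the tail coefficient and exponent on grids. Castruccio (2026a, 2026b) developed identification and efficiency theory for tails with a power-law expansion. That theory allows direction-dependent coefficients, but it explicitly excludes direction-dependent smoothness.

For operator scaling fields with unknown axes, estimators were proposed by Roux et al. (2013) and by Lim, Meerschaert and Scheffler (2014). We know of no optimal rates in that setting. The closest lower bound is due to Hildebrandt and Trabs (2021). They showed that two coefficients of the stochastic heat equation cannot be estimated jointly at rate $n^{-1/2}$ on an unbalanced space-time grid. There the indices and axes are known, and the grid is aligned with the axes.

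Three ideas are borrowed from elsewhere. The link between bounded families of lattices and badly approximable numbers is due to Dani (1985). The algebraic lattices in Section 4 follow Frolov (1976). Our lower bounds use circulant embedding [Wood and Chan (1994)].

## 2. Preliminaries

Let $d\ge2$ and $a_i=1/H_i$, so that $Q=\sum_i a_i$. The parameter is
$$\vartheta=(a,c,U)\in\Theta=\mathcal A\times\mathcal C\times O(d).$$
The sets $\mathcal A\subset\{0<a_1<\dots<a_d\}$ and $\mathcal C\subset(0,\infty)^d$ are compact with nonempty interiors, and $U$ has columns $u_1,\dots,u_d$. For $t>0$ put
$$A_t=\operatorname{diag}(t^{a_1},\dots,t^{a_d}),\qquad B_t=U\operatorname{diag}(c_1,\dots,c_d)A_t .$$
Given a profile $\Psi$, the tail with parameter $\vartheta$ is
$$F_\vartheta(\lambda)=\int_0^\infty\Psi(B_t^T\lambda)\,|\det B_t|\;t\,dt,\qquad\lambda\ne0. \tag{2}$$
Along $u_i$ it is proportional to $|\lambda|^{-(2+Q)H_i}$. With a radial profile, equal $a_i$ and equal $c_i$, formula (2) would give the isotropic tail.

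For given exponents, (2) places no restriction on a smooth symmetric shape. Let $F$ be smooth and positive off the origin, even in each coordinate, and satisfy $F(A_t\mu)=t^{-2-Q}F(\mu)$. Then $F$ has the form (2), with $\Psi$ equal to $F$ times a suitable cutoff supported in an annulus.

Fix an integer order of differencing $\tau$ such that $4\tau a_1>4+Q$ on $\mathcal A$. Define
$$V_\vartheta(x)=\int\{2\sin(\lambda\cdot x/2)\}^{2\tau}F_\vartheta(\lambda)\,d\lambda .$$
Write $W_a$ for $V_\vartheta$ when $U=I$ and every $c_i=1$. Let $e_1,\dots,e_d$ be the standard basis.

**Assumption 1.**

(A) *$\Psi$ is a known nonnegative Schwartz function. It is even in each coordinate and positive on some sphere centered at the origin.*

(B) *For some $\vartheta\in\Theta$, the spectral density lies in the class $\mathcal F(\vartheta)$ of even functions satisfying*
$$0\le f\le C_0,\qquad |f-F_\vartheta|\le C_0F_\vartheta^{1+\kappa},\qquad \kappa=\frac{Q}{2Q+4}.$$
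*The constant $C_0$ is fixed, and is large enough in terms of $\Theta$ and $\Psi$.*

(C) *$d=2$, and $\partial_2^2W_a(e_1)\ne0$ and $\partial_1^2W_a(e_2)\neq0$ for all $a\in\mathcal A$.*

Condition (B) requires no smoothness of $f$, and only boundedness at low frequencies. For an isotropic tail it would allow a relative error $O(|\lambda|^{-d/2})$. Condition (C) is used only for the upper bound in Theorem 3. The Gaussian profile satisfies it for all exponents (Lemma 1).

The geometry of the grid, as seen by the field, is described by
$$v(k)=V_\vartheta(k/m)^{1/2},\qquad \nu(r)=\#\{k\in\mathbb Z^d:v(k)\le r\},$$
$$r_1=\min_{k\ne0}v(k),\qquad r_d=\min\big\{r:\ \{k\in\mathbb Z^d:v(k)\le r\}\text{ spans }\mathbb R^d\big\}.$$
All four depend on $\vartheta$ and $m$.

Let $\varepsilon_0=\frac12\min_{\mathcal A}a_1/a_d$ and $\mathcal K_m=\{k\in\mathbb Z^d:0<|k|\le m^{1-\varepsilon_0}\}$. For $k\in\mathcal K_m$, let $\hat V(k)$ be the average of
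$$\Big\{\sum_{j=0}^\tau(-1)^j\binom\tau jZ\big((J+jk)/m\big)\Big\}^2$$
over all $J$ for which these sites are observed. For large $m$ there are at least $n/2$ such $J$.

The constants in $\lesssim$ and $\asymp$ depend only on $\Theta$, $\Psi$, $\tau$, $C_0$ and on quantities declared fixed.

## 3. Main Results

For a candidate $\vartheta$ and $r>0$, put
$$S_\vartheta(r)=\frac{n}{r^4\nu(r)^2}\sum_{k\in\mathcal K_m}e^{-v(k)/r}\{\hat V(k)-v(k)^2\}^2 .$$
We say that $\vartheta$ is *accepted at level $T$* if
$$\max_{k\in\mathcal K_m}\Big|\frac{\hat V(k)}{v(k)^2}-1\Big|\le\frac1{\log m}
\qquad\text{and}\qquad S_\vartheta(r_1)+S_\vartheta(r_d)\le T. \tag{3}$$
Each candidate is thus tested mainly at the lags that are short in its own geometry. These lags can be long in the Euclidean sense.

Let $I_{m,i}$ be the smallest interval containing $H_i(\vartheta)$ for every $\vartheta$ accepted at level $T$. Let $\hat\vartheta$ minimize $S_\vartheta(r_1)+S_\vartheta(r_d)$ to within $1$, subject to the first condition in (3). If no candidate meets that condition, define $\hat\vartheta$ arbitrarily. The criteria are Borel, so universally measurable versions exist.

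Intervals for $H_i$ are called *honest* if their coverage probability is at least $0.95-o(1)$, uniformly over $\vartheta\in\Theta$ and $f\in\mathcal F(\vartheta)$.

**Theorem 1.** *Under Assumption 1 (A) and (B), the intervals $I_{m,i}$ are honest when $T$ is a large enough constant. Put $\delta_m=r_d^{Q/2}$. Then*
$$n^{-1/2}\lesssim\delta_m\lesssim m^{-H_dQ/2}.$$
*Uniformly over $\vartheta\in\Theta$ and $f\in\mathcal F(\vartheta)$, and for all $i\ne j$,*
$$|I_{m,i}|+|\hat H_i-H_i|=O_p(\delta_m),\qquad \hat c_i-c_i=O_p(\delta_m\log m),\qquad \hat u_i\cdot u_j=O_p\big(\delta_m\,r_d^{|a_i-a_j|}\big).$$

We say that $H_i$ is *unresolved at scale $\epsilon_m$* at $\vartheta$ if there are $f\in\mathcal F(\vartheta)$, $\vartheta_m\to\vartheta$ and $f_m\in\mathcal F(\vartheta_m)$ such that, for large $m$,

* $|H_i(\vartheta_m)-H_i(\vartheta)|\gtrsim\epsilon_m$, and
* the laws of the data under $f$ and $f_m$ are within $1/10$ in total variation.

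Every estimator then has error $\gtrsim\epsilon_m$ with probability at least $0.45$ under one of the two laws. Under $f$ itself, every honest interval contains both values with probability at least $0.8-o(1)$, and so has length $\gtrsim\epsilon_m$.

We call $\epsilon_m$ *the optimal rate* for $H_i$ at $\vartheta$ if, in addition, $|I_{m,i}|+|\hat H_i-H_i|=O_p(\epsilon_m)$ on $\mathcal F(\vartheta)$.

The relevant Diophantine condition is
$$\inf_{m\ge1}\ \inf_{k\in\mathbb Z^d\setminus\{0\}}\ \max_{1\le i\le d}\ m^{da_i/Q-1}|k\cdot u_i|>0. \tag{4}$$

**Theorem 2.** *Let Assumption 1 (A) and (B) hold, and fix $\vartheta$ in the interior of $\Theta$.*

(a) *If (4) holds, the optimal rate for every $H_i$ is $n^{-1/2}$.*

(b) *If (4) fails, then along a subsequence of $m$ some $H_i$ is unresolved at a scale $\epsilon_m$ with $n^{1/2}\epsilon_m\to\infty$.*

(c) *If $u_d$ is proportional to an integer vector, the optimal rate for $H_d$ is $m^{-H_dQ/2}$.*

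(d) *For fixed $(a,c)$ and Haar-almost every $U$, we have $\delta_m=O\big(n^{-1/2}(\log m)^{(d-1)H_1Q/2}\big)$.*

**Remark 1.** Since $H_dQ<d$, the rate in (c) is polynomially slower than $n^{-1/2}$. By Theorem 1, no orientation is worse. By (d), a random rotation of the grid removes the polynomial loss. Under (4), Theorem 1 shows that the axes are estimated polynomially faster than $n^{-1/2}$.

Now let $d=2$. After a symmetry of the grid, $u_1$ is proportional to $(1,\alpha)$ with $0\le\alpha\le1$. Let $p_j/q_j$, $j\ge0$, be the convergents of $\alpha$. If $\alpha$ is rational, set the denominator after the last one equal to $\infty$. Define $N_m$ by (1).

**Theorem 3.** *Let $d=2$ and let Assumption 1 (A) and (B) hold. At every interior $\vartheta$, the index $H_2$ is unresolved at scale $N_m^{-1/2}$. If (C) also holds, then*
$$|I_{m,2}|+|\hat H_2-H_2|=O_p(N_m^{-1/2})$$
*uniformly over $\vartheta\in\Theta$ and $f\in\mathcal F(\vartheta)$. In that case $N_m^{-1/2}$ is the optimal rate at every interior $\vartheta$.*

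An irrational $\alpha$ is *badly approximable* if $q_{j+1}/q_j$ is bounded. Its *irrationality exponent* is $\mu=1+\limsup_j\log q_{j+1}/\log q_j$.

**Corollary 1.** *In the setting of Theorem 3, under (A) and (B), the following hold.*

(a) *At an interior $\vartheta$, the rate $n^{-1/2}$ is optimal for $H_2$ if and only if $\alpha$ is badly approximable.*

(b) *For almost every $\alpha$,*
$$\limsup_{m\to\infty}\frac{\log(n/N_m)}{\log\log m}=\frac4{4\gamma+1}.$$

(c) *For irrational $\alpha$,*
$$\limsup_{m\to\infty}\frac{\log(n/N_m)}{\log m}=\frac{4(\gamma-1)(\mu-2)}{(\gamma+1)(4\gamma+1)+4\gamma(\mu-2)},$$
*where the right side is $1-1/\gamma$ if $\mu=\infty$.*

## 4. Examples

Take $d=2$, the Gaussian profile and $(H_1,H_2)=(1/2,1/4)$. The table gives the optimal rate for the fractal dimension along the least favorable grid sizes.

| Slope $\alpha$ | Rate |
|---|---|
| rational | $m^{-3/4}$ |
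| irrationality exponent $3$ | $m^{-33/35+o(1)}$ |
| almost every slope | $m^{-1}(\log m)^{2/9+o(1)}$ |
| $(\sqrt5-1)/2$ | $m^{-1}$ |

Some orientations satisfy (4) for all exponents at once. Let $u_1,\dots,u_d$ be the unit eigenvectors of a symmetric integer matrix with irreducible characteristic polynomial. Examples are
$$\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}1&1&0\\1&0&1\\0&1&0\end{pmatrix}.$$
After scaling, the eigenvectors are Galois conjugates whose entries are algebraic integers. For an integer vector $k\ne0$, the product $\prod_i k\cdot u_i$ is therefore a fixed multiple of a nonzero integer. The factors $m^{da_i/Q-1}$ have product one, so (4) follows.

When the axes are known, a grid in this position relative to them gives the rate $n^{-1/2}$ whatever the exponents are.

## 5. Discussion

The two terms in (1) have different sources. When $q_j\ll X\ll q_{j+1}$, the field sees the grid as a family of widely separated rows with direction $(q_j,p_j)$. The first term comes from coarse scales, at which neighboring rows are correlated. The second is the information within the rows. It is small when the rows nearly follow the smooth axis, because their roughness is then almost entirely due to $H_1$.

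We have assumed a known profile, distinct exponents, orthogonal axes and exact observations. We have determined rates, not efficiency constants. An analogue of (1) for $H_1$, and for $d\ge3$, remains open.

## Appendix A. The properties of $W_a$ and of the rescaled lattices

We use the notation
$$\rho(y)=\max_i|y_i|^{1/a_i},\qquad \Gamma_t=B_t^{-1}\mathbb Z^d/m,\qquad r_0=n^{-1/Q},\qquad a_*=\min_{\mathcal A}a_1 .$$
The lattice $\Gamma_t$ has covolume $\asymp(nt^Q)^{-1}$. Let
$$\psi(y)=\int e^{i\mu\cdot y}\Psi(\mu)\,d\mu,\qquad b_j=(-1)^j\binom{2\tau}{\tau+j},$$
$$G(y)=\int\{2\sin(\mu\cdot y/2)\}^{2\tau}\Psi(\mu)\,d\mu=\sum_{|j|\le\tau}b_j\psi(jy).$$
Then $W_a(y)=\int_0^\infty G(A_t^{-1}y)\,t\,dt$.

**Lemma 1.**

(a) *$W_a(y)$ is even in each coordinate, and is smooth in $(a,y)$ for $y\ne0$ and $a$ near $\mathcal A$. For every $t>0$,*
$$W_a(A_ty)=t^2W_a(y),\qquad V_\vartheta(x)=t^2W_a(B_t^{-1}x).$$
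*Moreover, $W_a\asymp\rho^2$ and $F_\vartheta(\lambda)\asymp\rho(U^T\lambda)^{-2-Q}$.*

(b) *Let $Y$ be a diagonal or strictly lower triangular matrix. If $Yy\cdot\nabla W_a(y)=0$ for all $y\neq0$, then $Y=0$.*

(c) *If $d=2$ and $\psi(y)=e^{-|y|^2}$, then Assumption 1 (C) holds.*

*Proof.* (a) The function $G$ is a constant plus a Schwartz function, and it vanishes to order $2\tau$ at $0$. Locally uniformly in $y\ne0$, each derivative of $G(A_t^{-1}y)$ in $(a,y)$ is therefore bounded as $t\to0$. As $t\to\infty$ it is $O(t^{-2\tau a_1})$ up to powers of $\log t$. This gives smoothness. The identities are changes of variable. The comparisons follow from positivity, homogeneity and compactness.

(b) For diagonal $Y$, evaluate at $e_i$ and use $\partial_iW_a(e_i)=2W_a(e_i)/a_i>0$. For nilpotent $Y\ne0$, some curve $s\mapsto e^{sY}y$ is a nonconstant polynomial curve. Then $W_a$ is constant on an unbounded set, contrary to (a).

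(c) Let $\{i,l\}=\{1,2\}$, $\sigma=(a_l-1)/a_i$ and $P(x)=\sum_jb_je^{-j^2x}=G(\sqrt x\,e_i)$. The substitution $x=t^{-2a_i}$ gives
$$a_i\,\partial_l^2W_a(e_i)=\int_0^\infty x^{\sigma-1}P'(x)\,dx .$$
If $\sigma<1$, integration by parts turns this into $(1-\sigma)\int_0^\infty x^{\sigma-2}P(x)\,dx>0$. The boundary terms vanish because $P$ is bounded, $P(x)=O(x^\tau)$, and $a_i(\tau+\sigma-1)\ge\tau a_1-1>0$.

If $\sigma\ge1$, the integral equals $-2\Gamma(\sigma)\sum_{j=1}^\tau b_jj^{2-2\sigma}$. This is positive, since $b_1<0$ and the terms alternate and decrease in size. □

**Lemma 2.**

(a) *For $r>0$ and $s\ge1$, we have $\nu(sr)\lesssim s^Q\nu(r)$ and $\nu(r)\gtrsim nr^Q$.*

(b) *We have $\nu(r_1)\lesssim1$ and $\nu(r_d)\asymp nr_d^Q$. There is a constant $R_0$ such that every closed ball of radius $R_0$ contains $\gtrsim\nu(r_d)$ points of $\Gamma_{r_d}$.*

(c) *We have $r_0\lesssim r_d\lesssim m^{-1/a_d}$. For fixed $s$ and large $m$, every $k\ne0$ with $v(k)\le sr_d$ lies in $\mathcal K_m$.*

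*Proof.* (a) The number $\nu(sr)$ counts the points of $\Gamma_r$ in $\{W_a\le s^2\}$. Cover this set by $O(s^Q)$ cubes of a fixed side, so small that any difference of two points in one cube has $W_a\le1$. Each cube holds at most $\nu(r)$ lattice points, which gives the first bound. Since $\nu(sr)\gtrsim n(sr)^Q$ for large $s$, the second follows from the first.

(b) Apply (a) with $\nu(r_1/2)=1$ to get the first claim. The lattice $\Gamma_{r_d}$ contains $d$ independent vectors of bounded length, so its Voronoi cells have bounded diameter. Their volume is $\asymp(nr_d^Q)^{-1}$. Comparing volumes gives the other claims.

(c) The lower bound follows from (b) and $\nu(r_d)\ge1$. For the upper bound use $k=e_1,\dots,e_d$. Finally, $v(k)\le sr_d$ implies $|k|/m\lesssim r_d^{a_1}\lesssim m^{-2\varepsilon_0}$. □

**Lemma 3.** *Let $d=2$, choose $j$ as in (1), and put $k_*=(q_j,p_j)$ and $z=X^{\gamma+1}/(q_j^\gamma q_{j+1})$.*

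(a) *We have $v(k_*)\asymp r_1$, and $v(k)\gtrsim r_2$ for every $k\notin\mathbb Zk_*$.*

(b) *For every $t$, the vector $y=B_t^{-1}k_*/m$ satisfies $|y_2|/|y_1|^\gamma\asymp z$.*

(c) *We have $N_m\asymp r_2^{-Q}+n\min(1,z)^4$.*

*Proof.* Convergents satisfy $1/(2q_{j+1})\le|q_j\alpha-p_j|\le1/q_{j+1}$ [Khinchin (1964)]. Hence $w=B_{r_0}^{-1}k_*/m$ has
$$|w_1|\asymp q_j/X\le1,\qquad |w_2|\asymp X/q_{j+1}\le1 .$$
The ratio in (b) does not depend on $t$, so (b) follows.

Let $s=\min(|w_1|^{-1/a_2},|w_2|^{-1/a_1})$. Then $s\gtrsim1$ and $|A_s^{-1}w|\asymp s^{-Q}$, which is also the order of the covolume of $\Gamma_{sr_0}$. Since $k_*$ is primitive, $\Gamma_{sr_0}$ consists of rows parallel to $A_s^{-1}w$. Adjacent rows are at distance $\asymp1$, and adjacent points in a row are at distance $\lesssim1$.

It follows that $r_2\asymp sr_0$ and that $v(k)\gtrsim r_2$ off $\mathbb Zk_*$. Also $v(k_*)\lesssim r_0\lesssim r_2$, and nonzero multiples of $k_*$ have $v\gtrsim v(k_*)$. This proves (a).

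If $z\le1$, then $s\asymp|w_1|^{-1/a_2}$, and so $r_2^{-Q}\asymp n(q_j/X)^{1+1/\gamma}$. If $z>1$, both sides of (c) are of order $n$. □

## Appendix B. Proofs of Theorems in Section 3

Theorem 1 rests on a moment bound and a deterministic stability result.

**Lemma 4.** *For $f\in\mathcal F(\vartheta)$, $k\in\mathcal K_m$ and large $m$,*
$$E\{\hat V(k)-v(k)^2\}^2\lesssim v(k)^4\,\nu(v(k))/n .$$
*Consequently, the true $\vartheta$ is accepted at level $T$ with probability at least $1-C/T-o(1)$, uniformly in $\vartheta$ and $f$.*

*Proof.* Put $r=v(k)$ and $h=B_r^{-1}k/m$, so that $|h|\lesssim1$. By (B) and the substitution $\mu=B_r^T\lambda$, the bias is at most a constant times
$$r^{2+Q/2}\int\min(1,|\mu|)^{2\tau}\rho(\mu)^{-2-3Q/2}\,d\mu .$$
The integral is finite because $2\tau a_1>2+Q/2$. By Lemma 2(a), the squared bias is $\lesssim r^4\nu(r)/n$.

Let $C_f$ be the covariance function of the differenced field. Gaussianity gives
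$$\operatorname{Var}\hat V(k)\le\frac4n\sum_{l\in\mathbb Z^d}C_f(l/m)^2 .$$
By Parseval's identity for the folded spectral density, this sum is monotone in $f$. Since (B) implies $f\lesssim F_\vartheta$, we may replace $f$ by $F=F_\vartheta$. With $y=B_r^{-1}x$,
$$C_F(x)=r^2\int_0^\infty\sum_jb_j\psi\big(A_t^{-1}(y+jh)\big)\,t\,dt .$$
We always have $|C_F|\le r^2$. The inner sum is a difference of order $2\tau$. When $\rho(y)$ is large it is therefore, for any fixed $p$,
$$\lesssim\max(t^{-a_1},t^{-a_d})^{2\tau}\{1+\rho(y)/t\}^{-p}.$$
Integrating gives $|C_F(l/m)|\lesssim r^2\{1+v(l)/r\}^{2-2\tau a_1}$. Sum over dyadic ranges of $v(l)/r$, using Lemma 2(a) and $4\tau a_1>4+Q$. The result is $\sum_lC_F(l/m)^2\lesssim r^4\nu(r)$, which proves the moment bound.

The moment bound and Lemma 2(a) give $ES_\vartheta(r)\lesssim1$ for every $r$. Markov's inequality then handles the second condition in (3).

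For $k\in\mathcal K_m$, Lemma 2 gives $\nu(v(k))/n\lesssim\max\{v(k),r_d\}^Q\lesssim m^{-\varepsilon_0}$. For a Gaussian polynomial of degree two, each $L^p$ norm is at most a constant times the $L^2$ norm [Janson (1997), Theorem 5.10]. A union bound over the $O(m^d)$ lags, with $p$ large, handles the first condition. □

**Lemma 5.** *Fix $T$. Suppose that $\vartheta$ and $\vartheta'$ are accepted at level $T$ for the same data, and that $m$ is large. Let primes refer to $\vartheta'$, and put $M=(B'_{r_d})^{-1}B_{r_d}$. After changing the signs of some columns of $U'$,*
$$|a'-a|+|M-I|\lesssim r_d^{Q/2}.$$

*Proof.* It suffices to prove the bound along an arbitrary sequence of such pairs with $m\to\infty$. We may pass to subsequences.

*Step 1: comparison.* By (3), $v'/v\to1$ uniformly on $\mathcal K_m$. Lemma 2(c), applied to both parameters, gives $r_j'/r_j\to1$ and $\nu'(r_j')\le\nu(2r_j)\lesssim\nu(r_j)$ for $j\in\{1,d\}$. The second condition in (3) now yields, for each fixed $s$,
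$$\sum_{v(k)\le sr_j}\{v'(k)^2-v(k)^2\}^2\lesssim r_j^4\,\nu(r_j)^2/n,\qquad j\in\{1,d\}. \tag{B.1}$$
For $y=B_{r_d}^{-1}k/m$ we have $v(k)^2=r_d^2W_a(y)$ and $v'(k)^2=r_d^2W_{a'}(My)$. By (B.1) and Lemma 2(b), each fixed closed ball of radius $R_0$ contains a point $y\in\Gamma_{r_d}$ with
$$|W_{a'}(My)-W_a(y)|\lesssim r_d^{Q/2}. \tag{B.2}$$

Call a set *relatively dense* if it meets every ball of some fixed radius. We use the following consequence of $A_t^{-1}\to0$. If $\Sigma$ is relatively dense and $y\neq0$, there are points $y_t\to y$, as $t\to\infty$, with $A_ty_t\in\Sigma$.

*Step 2: the form of $M$.* Apply (B.2) in balls centered at large fixed multiples of $e_1,\dots,e_d$. The chosen points form a basis with bounded inverse, and their images under $M$ are bounded. Hence $M$ is bounded.

We may assume that $a\to\bar a$, $a'\to\bar a'$ and $M\to\bar M$. Then
$$W_{\bar a'}(\bar My)=W_{\bar a}(y) \tag{B.3}$$
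on a relatively dense set. The matrix $\bar M$ is invertible, since otherwise $W_{\bar a}$ would be bounded on an unbounded set near $\ker\bar M$.

Put $s_i=c_ir_d^{a_i}$, $s_i'=c_i'r_d^{a_i'}$ and $O=U'^TU$. Then $\operatorname{diag}(s')M=O\operatorname{diag}(s)$. Comparing singular values gives $s_i'\asymp s_i$. Furthermore,
$$M_{ij}=O_{ij}s_j/s_i',\qquad (M^{-1})_{ji}=O_{ij}s_i'/s_j . \tag{B.4}$$
Since $r_d\to0$, it follows that
$$M_{ij}=o(1)\,(M^{-1})_{ji}\qquad\text{for }i<j. \tag{B.5}$$
Thus $\bar M$ is lower triangular. Choose the signs in $U'$ so that its diagonal is positive.

*Step 3: consistency.* At points $y=se_i+O(1)$ with $s\to\infty$, the two sides of (B.3) have orders $s^{2/\bar a_i'}$ and $s^{2/\bar a_i}$. Therefore $\bar a'=\bar a$. From now on $W$ and $A_t$ refer to $\bar a$.

For each $y\ne0$, (B.3) gives $y_t\to y$ with
$$W(A_t^{-1}\bar MA_ty_t)=W(y_t).$$
As $t\to\infty$, the matrix $A_t^{-1}\bar MA_t$ tends to the diagonal part of $\bar M$. Taking $y=e_i$ shows that this part is $I$.

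If $\bar M\ne I$, then $A_t^{-1}\bar MA_t=I+t^{-\sigma}(Y+o(1))$, with $\sigma>0$ and $Y\ne0$ strictly lower triangular. The mean value theorem gives $Yy\cdot\nabla W(y)=0$ for all $y\ne0$. This contradicts Lemma 1(b), so $\bar M=I$.

*Step 4: the rate.* We now know that $\eta=|a'-a|+|M-I|\to0$. Suppose that $\eta/r_d^{Q/2}\to\infty$. We may assume
$$(a'-a,\,M-I)/\eta\to(\dot a,\dot M)\ne0 .$$
By (B.5), $\dot M$ is lower triangular. Apply (B.2) in balls that avoid the origin. It shows that
$$D(y)=\sum_i\dot a_i\,\partial_{a_i}W(y)+\dot My\cdot\nabla W(y)$$
vanishes on a relatively dense set. Differentiating the homogeneity relation gives
$$t^{-2}D(A_ty)=-\log t\sum_i\dot a_iy_i\partial_iW(y)+\sum_i\dot a_i\partial_{a_i}W(y)+(A_t^{-1}\dot MA_ty)\cdot\nabla W(y).$$
Evaluate this at points $y_t\to y$ with $D(A_ty_t)=0$. Dividing by $\log t$ and using Lemma 1(b) gives $\dot a=0$.

Hence $\dot M\ne0$, and $A_t^{-1}\dot MA_t=t^{-\sigma}(Y+o(1))$ for some $\sigma\ge0$. Here $Y\neq0$ is diagonal or strictly lower triangular. Multiplying by $t^\sigma$ and letting $t\to\infty$ contradicts Lemma 1(b). □

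**Proof of Theorem 1.** Honesty follows from Lemma 4, and the bounds on $\delta_m$ from Lemma 2(c).

Suppose that the true parameter is accepted at level $T'\ge T$. Then it, $\hat\vartheta$, and all parameters used to form $I_{m,i}$ are accepted at level $T'+1$. Lemmas 4 and 5, with $T'$ arbitrarily large, give the bounds for $|I_{m,i}|$ and $\hat H_i$.

For $i\ne j$, (B.4) gives $|O_{ij}|\lesssim\delta_mr_d^{|a_i-a_j|}$. Its diagonal entries then give $s_i'/s_i=1+O(\delta_m)$. Since $|\log r_d|\lesssim\log m$, we obtain $c_i'-c_i=O(\delta_m\log m)$. □

The next lemma yields all the lower bounds. It bounds the Fisher information scale by scale. At each scale, only the values of the perturbation on the lattice matter.

Consider a smooth path $\vartheta(\varepsilon)\in\Theta$, $0\le\varepsilon\le\varepsilon_1$. At each point of the path, and for $0<t\le1$, put $L_t=-B_t^{-1}\partial_\varepsilon B_t$. Choose, measurably in $t$, a subspace $E_t$ with orthogonal projection $P_t$. Define
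$$\ell_t=\sum_i|P_tL_t^Te_i|\,|P_te_i|,\qquad R^0_t=\min_{y\in\Gamma_t\setminus\{0\}}|y|,\qquad R_t=\inf_{y\in\Gamma_t\setminus E_t}|y|,$$
with $\inf\emptyset=\infty$. For any fixed $p\ge1$, let
$$\mathcal I=n\int_0^1\Big\{\frac{\ell_t}{(1+R_t^0)^{p}}+\frac{|L_t|}{(1+R_t)^{p}}\Big\}^2\frac{dt}{t\,\nu(t)} . \tag{B.6}$$

**Lemma 6.** *There are densities $f_\vartheta\in\mathcal F(\vartheta)$, not depending on $m$, with the following property. The laws of the data under $f_{\vartheta(0)}$ and $f_{\vartheta(\varepsilon_1)}$ have total variation distance $\lesssim\varepsilon_1\sup_\varepsilon\mathcal I^{1/2}$.*

*Proof. Step 1: the densities.* Let $\chi$ be smooth and radial, with $\chi(x)=1$ for $|x|\le1/2$ and $\chi(x)=0$ for $|x|\ge1$. Put
$$K^0_\vartheta(x)=\int_0^1\psi(B_t^{-1}x)\,t\,dt,\qquad K_\vartheta=\chi K^0_\vartheta+C_1g .$$
Here $g$ is a fixed covariance function supported in the unit ball, with spectral density $\asymp(1+|\lambda|)^{-p_1}$. A Matérn covariance times the autocorrelation of a small smooth bump has these properties. Take $p_1$ so large that $|\lambda|^{-p_1}\lesssim F_\vartheta(\lambda)^{1+\kappa}$ for $|\lambda|\ge1$.

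The functions $(1-\chi)K^0_\vartheta$ form a bounded set in Schwartz space. The part of (2) with $t>1$ decays faster than any power of $|\lambda|$. The Fourier transform of $\chi K_\vartheta^0$ is therefore bounded, and equals $F_\vartheta+O(|\lambda|^{-p_1})$ for $|\lambda|\ge1$.

For large $C_1$, it follows that $K_\vartheta$ has a spectral density
$$f_\vartheta(\lambda)\asymp\{1+\rho(U^T\lambda)\}^{-2-Q}.$$
This density lies in $\mathcal F(\vartheta)$ when $C_0$ is large enough.

*Step 2: periodic embedding.* The covariance $K_\vartheta$ is supported in the unit ball. The data are therefore a subvector of a stationary Gaussian vector on $(\mathbb Z/2m\mathbb Z)^d$, whose covariance is the periodization of $K_\vartheta$. Its $2^dn$ eigenvalues are
$$\bar f(\lambda)=\sum_{k\in\mathbb Z^d}K_\vartheta(k/m)e^{-i\lambda\cdot k/m}=(2\pi m)^d\sum_{l\in\mathbb Z^d}f_\vartheta(\lambda+2\pi ml),$$
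for $\lambda\in\pi\mathbb Z^d/2\pi m\mathbb Z^d$. Its Fisher information is $\frac12\sum_\lambda(\partial_\varepsilon\bar f/\bar f)^2$. Total variation is at most the integral along the path of the square root of the Fisher information. It thus suffices to bound this sum by $C\mathcal I$.

For $\phi(y)=\int e^{i\mu\cdot y}\hat\phi(\mu)\,d\mu$, Poisson summation gives
$$\mathcal P_t\phi(\lambda):=\sum_k\phi(B_t^{-1}k/m)e^{-i\lambda\cdot k/m}=(2\pi m)^d|\det B_t|\sum_l\hat\phi\big(B_t^T(\lambda+2\pi ml)\big).$$
Let $\psi_0$ be the Matérn kernel with $\hat\psi_0(\mu)=(1+|\mu|^2)^{-p_0}$, where $2p_0a_1>2+Q$ on $\mathcal A$. It is positive and decays exponentially. By the choice of $p_0$,
$$\int_0^1\hat\psi_0(B_t^T\lambda)|\det B_t|\,t\,dt\lesssim f_\vartheta(\lambda).$$
Consequently,
$$\int_0^1\mathcal P_t\psi_0\;t\,dt\lesssim\bar f,\qquad t^2\,\mathcal P_t\psi_0\lesssim\bar f\quad(0<t\le1). \tag{B.7}$$
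The second bound follows by restricting the integral to $[t/2,t]$, since $\hat\psi_0(B_t^T\lambda)$ is nonincreasing in $t$.

*Step 3: changing the perturbation off the lattice.* Put $\phi(y)=L_ty\cdot\nabla\psi(y)$ and $\phi_t(y)=\chi(B_ty)\phi(y)$. Then
$$\partial_\varepsilon\bar f=\int_0^1\mathcal P_t\phi_t\;t\,dt .$$
By evenness, $\partial_i\psi(y)=y_i\psi_i(y)$ for Schwartz functions $\psi_1,\dots,\psi_d$. Hence every Schwartz seminorm of
$$\phi^E(y)=\phi(P_ty)\,e^{-|y-P_ty|^2}$$
is $O(\ell_t)$. Those of $\phi-\phi^E$ are $O(|L_t|)$.

The function $\phi^E$ vanishes at $0$, and $\phi-\phi^E$ vanishes on $E_t$. Therefore
$$\tilde\phi_t(y)=\chi(B_ty)\Big[\phi^E(y)\{1-\chi(y/R^0_t)\}+(\phi-\phi^E)(y)\{1-\chi(y/R_t)\}\Big]$$
agrees with $\phi_t$ on $\Gamma_t$. In this formula, a factor in braces is replaced by $1$ when its radius is less than $1$.

Let $\xi_t$ be the expression in braces in (B.6). Each Schwartz seminorm of $\tilde\phi_t$ is $O(\xi_t)$, so its Fourier transform is $O(\xi_t\hat\psi_0^2)$. It follows that
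$$|\mathcal P_t\phi_t|=|\mathcal P_t\tilde\phi_t|\lesssim\xi_t\,h_t\,\mathcal P_t\psi_0,\qquad h_t(\lambda)=\max_l\hat\psi_0\big(B_t^T(\lambda+2\pi ml)\big)\le1 .$$
By the Cauchy–Schwarz inequality and (B.7),
$$(\partial_\varepsilon\bar f/\bar f)^2\lesssim\int_0^1\xi_t^2\,h_t\,\frac{dt}t . \tag{B.8}$$

*Step 4: counting frequencies.* The inequality $\hat\psi_0(\mu+\mu')\gtrsim\hat\psi_0(\mu)\hat\psi_0(\mu')$ and the positivity of $\psi_0$ give
$$\mathcal P_t\psi_0(\lambda)\gtrsim h_t(\lambda)\,\mathcal P_t\psi_0(0)\gtrsim h_t(\lambda)\,\nu(t).$$
The average of the left side over the $2^dn$ frequencies is $\sum_{l\in\mathbb Z^d}\psi_0(2B_t^{-1}l)\lesssim1$. Hence $\sum_\lambda h_t(\lambda)\lesssim n/\nu(t)$. Summing (B.8) over $\lambda$ completes the proof. □

**Proof of Theorem 2.** For an index $i$ and a scale $r$, consider the path
$$a_i(\varepsilon)=a_i+\varepsilon,\qquad c_i(\varepsilon)=c_ir^{-\varepsilon}, \tag{B.9}$$
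with the other parameters fixed. It leaves $\Gamma_r$ unchanged, and
$$L_t=-\log(t/r)\,e_ie_i^T,\qquad \ell_t=|\log(t/r)|\,|P_te_i|^2 .$$
Below, $|\log r|\lesssim\log m$ and $\varepsilon_1$ is at most a negative power of $m$. So the path stays in $\Theta$ and shrinks to $\vartheta$, and $r^{-Q(\varepsilon)}\asymp r^{-Q}$. The scales $r_1$ and $r_d$ always refer to the starting point.

(a) Condition (4) says that the shortest nonzero vector of $\Gamma_{r_0}$ has length $\gtrsim1$. This lattice has covolume $\asymp1$. By Minkowski's second theorem, the product of its Euclidean successive minima is $\asymp1$ [Cassels (1959)]. All these minima are therefore bounded, and $r_d\lesssim r_0$. Theorem 1 gives the upper bound.

For the lower bound, use (B.9) with $r=r_1$ and write $t=sr_1$. The shortest nonzero vector of $\Gamma_{r_1}$ has length $\asymp1$. Thus $R_t\ge R_t^0\gtrsim s^{-a_*}$ for $s\le1$. Its multiples show that $\nu(t)\gtrsim s^{a_*}$ for $s\ge1$.

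For any choice of $E_t$, the integrand of $\mathcal I/n$ with respect to $ds/s$ is then at most
$$C(\log s)^2\min(s,1/s)^{a_*}. \tag{B.10}$$
Hence $\mathcal I\lesssim n$. Take $\varepsilon_1$ to be a small multiple of $n^{-1/2}$ in Lemma 6. This shows that $H_i$ is unresolved at scale $n^{-1/2}$, whether or not (4) holds.

(b) If (4) fails, then $r_1/r_0\to0$ along a subsequence, and so $r_d/r_1\to\infty$. Choose a hyperplane $\mathcal H_m$ through the origin containing every $k$ with $v(k)<r_d$. Let $x_m$ be a unit normal to $B_{r_1}^{-1}\mathcal H_m$. We may assume $x_m\to x$. Let $i$ be the first index with $x_i\ne0$.

Replace $m$ by $m'=jm$ for an integer $j$, and let $r_1'$ be the corresponding minimum. Since $W_a\asymp\rho^2$, the ratio $s=r_1'/r_1$ satisfies
$$j^{-1/a_1}\lesssim s\lesssim j^{-1/a_d}.$$
On the new grid, lags outside $\mathcal H_m$ have $v\gtrsim j^{-1/a_1}r_d$. The hyperplane $B_{r_1'}^{-1}\mathcal H_m$ has normal $A_sx_m$.

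Now let $j=j_m\to\infty$ sufficiently slowly. Then $B_{r_1'}^{-1}\mathcal H_m$ converges to $e_i^\perp$. The least norm of a point of the new lattice $\Gamma_{r_1'}$ outside this hyperplane tends to infinity.

At grid size $m'$, use (B.9) with $r=r_1'$ and $E_t=B_t^{-1}\mathcal H_m$. For fixed $t/r_1'$ we have $\ell_t\to0$ and $R_t\to\infty$, uniformly along the path. Dominated convergence, with the bound (B.10), gives $\sup_\varepsilon\mathcal I=o(n)$, where now $n=(m')^d$. Lemma 6 therefore allows a choice of $\varepsilon_1\le n^{-1/4}$ with $n^{1/2}\varepsilon_1\to\infty$.

(c) The upper bound is in Theorem 1. For the lower bound, use (B.9) with $i=d$ and $r=m^{-1/a_d}$. The last coordinate of every point of $\Gamma_r$ is an integer multiple of a fixed positive number.

For $t<r$ take $E_t=e_d^\perp$, so that $\ell_t=0$ and $R_t\gtrsim(r/t)^{a_*}$. For $t\ge r$ take $E_t=\mathbb R^d$. With $\nu(t)\gtrsim nt^{Q(\varepsilon)}$ and $p$ large, (B.6) gives $\mathcal I\lesssim r^{-Q}=m^{H_dQ}$. Lemma 6 applies.

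(d) Consider the box $\mathcal B=\{x:|x_i|\le\delta m^{1-da_i/Q}\text{ for all }i\}$, which has volume $(2\delta)^d$. For Haar-distributed $U$, the probability $P(U^Tx\in\mathcal B)$ is a nonincreasing function of $|x|$. Hence
$$\sum_{k\ne0}P(U^Tk\in\mathcal B)\lesssim\int P(U^Tx\in\mathcal B)\,dx=(2\delta)^d .$$
Apply the Borel–Cantelli lemma with $m=2^j$ and $\delta=1/j$. Between consecutive powers of $2$, lengths in $\Gamma_{r_0}$ change by bounded factors. Almost surely, the shortest nonzero vector of $\Gamma_{r_0}$ thus has length $\gtrsim1/\log m$ for all large $m$.

By Minkowski's second theorem, the last successive minimum is $O((\log m)^{d-1})$. Therefore $r_d/r_0=O((\log m)^{(d-1)/a_1})$, which gives (d). □

**Proof of Theorem 3.** Let $k_*$ and $z$ be as in Lemma 3.

*Lower bound.* If $z>1$, then $N_m\asymp n$ and the path in the proof of Theorem 2(a) applies. Suppose that $z\le1$.

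We use (B.9) with $i=2$ and $r=r_2$. At the same time we rotate the axes so that $B_{r_1}^{-1}k_*$ stays fixed. Write $U^Tk_*=|k_*|(\cos\omega,\sin\omega)$ with $\cos\omega>0$, and put $\Lambda=\log(r_2/r_1)$. The required rotation and scale are given by
$$\sin\omega(\varepsilon)=e^{-\Lambda\varepsilon}\sin\omega(0),\qquad c_1(\varepsilon)=c_1\cos\omega(\varepsilon)/\cos\omega(0).$$

Let $w(t)=B_t^{-1}k_*/m$ and $b=a_2(\varepsilon)-a_1$. By Lemma 3, $|w_1(r_1)|\asymp1$ and $|w_2(r_1)|\asymp z$. Thus the slope of $w(t)$ satisfies
$$\sigma(t):=|w_2(t)/w_1(t)|\asymp z\,(r_1/t)^{b}.$$
In particular, $|\tan\omega|\asymp\sigma(1)\to0$, so the path shrinks to $\vartheta$.

We have $\partial_\varepsilon\omega=-\Lambda\tan\omega$. The diagonal entries of $L_t$ have absolute values $\Lambda\tan^2\omega$ and $|\log(t/r_2)|$. The lower off-diagonal entry has absolute value $\Lambda\sigma(t)$, and the upper one is $O(\Lambda\sigma(t))$ for $t\le1$. Since $\Lambda e^{-b\Lambda}$ is bounded,
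$$|L_t|\lesssim|\log(t/r_2)|+(r_2/t)^{b}. \tag{B.11}$$
In particular $|L_{r_2}|\lesssim1$. So $\Gamma_{r_2}$ changes along the path only by a matrix $I+O(\varepsilon_1)$.

For $t\ge r_2$ take $E_t=\mathbb R^2$. By (B.11) and $\nu(t)\gtrsim nt^{Q(\varepsilon)}$, this range contributes $O(r_2^{-Q})$ to $\mathcal I$.

For $t<r_2$ take $E_t=\mathbb Rw(t)$. Lemma 3(a) and the stability of $\Gamma_{r_2}$ give $R_t\gtrsim(r_2/t)^{a_*}$. For large $p$, the term in (B.6) involving $|L_t|$ again contributes $O(r_2^{-Q})$.

It remains to treat $\ell_t$ for $t<r_2$. Because $w(r_1)$ is constant along the path,
$$L_tw(t)=\partial_\varepsilon w(t)=\big(0,\,-\log(t/r_1)\,w_2(t)\big).$$
Hence $\ell_t\le|\log(t/r_1)|\,\sigma(t)^2$. Also $R_t^0\gtrsim(r_1/t)^{a_*}$ for $t\le r_1$. Using $\nu\ge1$, this term contributes at most
$$Cnz^4\int_0^\infty(\log s)^2s^{-4b}\min(1,s)^{2pa_*}\frac{ds}s\lesssim nz^4 .$$
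Altogether $\mathcal I\lesssim r_2^{-Q}+nz^4\asymp N_m$. Apply Lemma 6 with $\varepsilon_1$ a small multiple of $N_m^{-1/2}$.

*Upper bound.* Let $\vartheta$ and $\vartheta'$ be accepted at a fixed level. By Lemmas 3(c), 4 and 5, it suffices to prove
$$\min(1,z)^2\,|a_2'-a_2|\lesssim1/m. \tag{B.12}$$
We again argue along sequences and pass to subsequences. By Lemma 5, $a$ and $a'$ have a common limit $\bar a$.

Put $y=B_{r_1}^{-1}k_*/m$ and $y'=(B'_{r_1})^{-1}k_*/m$. Both have norm $\asymp1$. By evenness we may replace their coordinates by absolute values. Use (B.1) at scale $r_1$, together with $\nu(r_1)\lesssim1$ and $v(k_*)\asymp r_1$. For each fixed integer $j\ge1$ this gives
$$\log W_{a'}(jy')-\log W_a(jy)=O(1/m). \tag{B.13}$$

Let $y\to\bar y$ and $y'\to\bar y'$. Then $W_{\bar a}(j\bar y)=W_{\bar a}(j\bar y')$ for all $j$. Dividing by $j^{2/\bar a_1}$ and letting $j\to\infty$ shows that $\bar y_1=\bar y_1'$.

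Take $(i,l)=(1,2)$ if $\bar y_1>0$, and $(i,l)=(2,1)$ if $\bar y_1=0$. A smooth even function of $s$ is a smooth function of $s^2\in[0,\infty)$. Hence
$$\log W_a(e_i+se_l)=\log W_a(e_i)+s^2g_a(s^2),$$
where $g$ is jointly smooth and $g_a(0)\ne0$ by (C). Define
$$u=\log\{y_i^{2/a_i}W_a(e_i)\},\qquad\zeta=y_l^2y_i^{-2a_l/a_i},\qquad\beta=2-2a_l/a_i .$$
Homogeneity gives
$$\log W_a(jy)=u+\frac2{a_i}\log j+\zeta\,\Phi_j(a,\zeta),\qquad\Phi_j(a,\zeta)=j^\beta g_a(j^\beta\zeta).$$
The same formula holds for the primed quantities.

The numbers $\zeta$ and $\zeta'$ have a common limit $\bar\zeta$. If $i=2$, both tend to $0$. If $i=1$, then $u$ and $u'$ have the same limit and $\beta<0$. Divide the limiting identity by $j^\beta$, let $j\to\infty$, and use $g_{\bar a}(0)\ne0$.

We claim that $m\eta$ is bounded, where
$$\eta=|u'-u|+|a_i'-a_i|+|\zeta'-\zeta|+\zeta|a_l'-a_l| .$$
Suppose instead that $m\eta\to\infty$. We may assume
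$$\big(u'-u,\ a_i'-a_i,\ \zeta'-\zeta,\ \zeta(a_l'-a_l)\big)/\eta\ \to\ (\dot u,\dot a_i,\dot\zeta,\dot a_l)\ne0 .$$
Write
$$\zeta'\Phi_j(a',\zeta')-\zeta\Phi_j(a,\zeta)=\{\zeta'\Phi_j(a',\zeta')-\zeta\Phi_j(a',\zeta)\}+\zeta\{\Phi_j(a',\zeta)-\Phi_j(a,\zeta)\}.$$
Apply the mean value theorem to both terms and divide (B.13) by $\eta$. For every $j$ we obtain
$$\dot u-\frac{2\dot a_i}{a_i^2}\log j+\dot\zeta\,\partial_\zeta(\zeta\Phi_j)+\dot a_i\,\zeta\,\partial_{a_i}\Phi_j+\dot a_l\,\partial_{a_l}\Phi_j=0, \tag{B.14}$$
with everything evaluated at $(\bar a,\bar\zeta)$.

In both cases, $j^\beta\bar\zeta$ is zero or decays polynomially in $j$. As $j\to\infty$, we therefore have $\zeta\,\partial_{a_i}\Phi_j\to0$ and
$$\partial_\zeta(\zeta\Phi_j)=j^\beta\{g_a(0)+o(1)\},\qquad\partial_{a_l}\Phi_j=j^\beta\{-2a_i^{-1}g_a(0)\log j+O(1)\}.$$

If $i=1$, then $\beta<0$. The terms of order $\log j$, $1$, $j^\beta\log j$ and $j^\beta$ in (B.14) give, in turn, $\dot a_i=\dot u=\dot a_l=\dot\zeta=0$.

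If $i=2$, then $\beta>0$ and $\bar\zeta=0$. The terms of order $j^\beta\log j$, $j^\beta$, $\log j$ and $1$ give the same conclusion.

This contradiction proves $\eta\lesssim1/m$. If $i=1$, then $\zeta\asymp z^2$ by Lemma 3(b), so $z^2|a_2'-a_2|\lesssim1/m$. If $i=2$, then $|a_2'-a_2|\lesssim1/m$. In both cases (B.12) holds. □

**Proof of Corollary 1.** For rational $\alpha$, we have $N_m\asymp m^{1+1/\gamma}=o(n)$. For irrational $\alpha$, put $A=q_{j+1}/q_j$ and $Y=X/q_j\in[1,A)$. Then
$$N_m/n=Y^{-(\gamma+1)/\gamma}+\min(1,Y^{\gamma+1}/A)^4 .$$
The first term decreases in $Y$ and the second is nondecreasing. They meet at $Y^{\gamma+1}=A^{4\gamma/(4\gamma+1)}$, where both equal $A^{-4/(4\gamma+1)}$. Successive values of $X$ have ratio tending to one. So this is the order of the minimum over the $j$th range, and it is attained up to constants at an integer $m$.

(a) If $\alpha$ is not badly approximable, then $\liminf N_m/n=0$. The lower bound in Theorem 3 then rules out the rate $n^{-1/2}$. If $\alpha$ is badly approximable, then $|w_1|\asymp|w_2|\asymp1$ in the proof of Lemma 3, so $r_2\asymp r_0$. Theorem 1 gives the upper bound, and Theorem 3 gives the lower bound.

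(b) For almost every $\alpha$, we have $\log q_j\asymp j$ and $\limsup_j\log(q_{j+1}/q_j)/\log j=1$ [Khinchin (1964), Chapter III]. On the $j$th range, $\log\log m\sim\log j$. The claim follows.

(c) We have
$$\log(n/N_m)=\min\big\{(1+1/\gamma)\log Y,\ 4(\log A-(\gamma+1)\log Y)_+\big\}+O(1).$$
Divide by $\log X=\log q_j+\log Y$. The first entry is then increasing in $Y$ and the second is nonincreasing, so the maximum is again at the meeting point. Substitute that point and use
$$\limsup_j\frac{\log A}{\log q_j}=\mu-2,\qquad \frac{\log X}{\log m}=\frac{\gamma-1}{\gamma+1}.$$
This gives the stated value. □
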